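# Explicit and exact likelihood inference for additive growth curve models: the necessity of nested designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The normal model with an arbitrary linear mean structure and an unknown covariance matrix is considered. Nested design matrices have long been known to give explicit maximum likelihood estimators and exact tests. We prove the converse. Each of the following properties holds if and only if the model is an extended growth curve model: the maximum likelihood estimator is rational; it is almost surely expressible by real radicals; it is always unique; the likelihood equations almost surely have one solution; the null distribution of the score statistic is free of the covariance. Additive models with orthogonal design matrices are characterized as those in which two-stage generalized least squares has constant risk for all large sample sizes. If their profile spaces are not ordered by inclusion, their likelihood equations are not solvable even by complex radicals. Two examples illustrate the results.

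**Keywords:** extended growth curve model; maximum likelihood degree; orthogonal design matrices; score test; solvability by radicals; two-stage generalized least squares

## 1. Introduction

Repeated measurements on groups of individuals are commonly described by a linear structure for the mean and an unrestricted covariance matrix. For the growth curve model of Potthoff and Roy [14], Khatri [12] found the maximum likelihood estimator (MLE) in closed form, and the usual test statistics have null distributions free of the covariance. Much of the later literature has enlarged the mean structure while trying to keep these two properties. We determine how far this can go.

To see the difficulty, suppose that each treatment group has its own family of curves. If the families are polynomials of different degrees, they are ordered by inclusion. If one group follows a straight line and another approaches a plateau at a known exponential rate, they are not. Both situations belong to the additive model
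$$Y=\sum_{i=1}^k X_i\Theta_iZ_i'+\mathcal E,\tag{1}$$
with known full-rank design matrices $X_i$ ($n\times m_i$) and profile matrices $Z_i$ ($p\times q_i$). We study the more general model
$$Y=\mu+\mathcal E,\qquad \mu\in\mathscr L,\qquad \mathcal E\sim\mathcal N(0,I_n\otimes\Sigma),\tag{2}$$
where $\mathscr L$ is any linear space of real $n\times p$ matrices, $d=\dim\mathscr L\ge1$, and $\Sigma>0$ is unknown. This also covers seemingly unrelated regressions with arbitrary linear restrictions across equations. Let $U\subseteq\mathbb R^n$ be a subspace containing all columns of all members of $\mathscr L$. Throughout, we assume the usual rank condition
$$r=n-m\ge p,\qquad m=\dim U.\tag{3}$$

We call $\mathscr L$ **nested** if it is the set of means of some model (1) with $\mathscr C(X_1)\supseteq\cdots\supseteq\mathscr C(X_k)$. This is the extended growth curve model. We call $\mathscr L$ **orthogonal** if it is the set of means of some model (1) with $X_i'X_j=0$ for $i\neq j$. This is the model of Hu, Yan and You [10]. Both are properties of $\mathscr L$, not of a parametrization.

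Verbyla and Venables [16] fitted (1) by iteration. For nested spaces, von Rosen [17] obtained explicit MLEs, and Andersson, Marden and Perlman [2] gave a theory based on block-triangular invariance. Other parametrizations are treated in [7, 13], and exact tests of uniform linear hypotheses in [6]. For orthogonal spaces, Hu, Yan and You [10] used two-stage generalized least squares (GLS) and studied its asymptotic behavior.

On the other hand, the negative results known to us concern particular models. Drton and Richardson [5] showed that a bivariate seemingly unrelated regression leads to a quintic and may have several modes. Drton [4] computed further small cases. Améndola et al. [1] related rational MLEs in centered Gaussian models to the open problem of classifying homaloidal polynomials.

This paper gives a classification for every $\mathscr L$ and every sample size satisfying (3). Nestedness is necessary and sufficient for an explicit MLE (Theorem 4.3) and for an exact score test (Theorem 5.2). Orthogonality is necessary and sufficient for two-stage GLS to have constant risk for all large $r$ (Theorem 5.3).

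The paper is arranged as follows. Section 2 describes the likelihood equations. Section 3 proves the algebraic criterion behind all three classifications. Explicit estimators are treated in Section 4, and exact tests and constant risk in Section 5. Section 6 contains examples and Section 7 concluding remarks. Three proofs are deferred to the Appendix.

We use the following notation. Matrices carry the inner product $\langle A,B\rangle=\operatorname{tr}(A'B)$ and its norm $\|\cdot\|$. The column space of $X$ is $\mathscr C(X)$. The orthogonal projections onto $\mathscr C(X)$ and $U$ are $P_X$ and $P_U$. The orthogonal projections of matrix space onto $\mathscr L$ and $\mathscr L^\perp$ are $P$ and $P^\perp$. For subspaces $A\subseteq\mathbb R^n$ and $B\subseteq\mathbb R^p$, we write $A\otimes B$ for the span of the matrices $ab'$ with $a\in A$ and $b\in B$. Finally,
$$S=Y'(I-P_U)Y,\qquad \mathscr Y=\{Y:S>0\}.$$
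By (3), $\mathscr Y$ is open and its complement has Lebesgue measure zero.

## 2. Mean structures and likelihood equations

We first relate the two classes of spaces. The reparametrization involved is familiar; see [7, 13].

**Lemma 2.1.** *Every nested space is orthogonal. A space $\sum_iU_i\otimes V_i$ with nonzero, mutually orthogonal $U_i$ is nested if and only if the $V_i$ are totally ordered by inclusion.*

**Proof.** Let $\mathscr L=\sum_iA_i\otimes B_i$ with $A_1\supseteq\cdots\supseteq A_k\supseteq A_{k+1}=\{0\}$. Then
$$\mathscr L=\sum_i(A_i\cap A_{i+1}^\perp)\otimes(B_1+\cdots+B_i),$$
so $\mathscr L$ is orthogonal. For each $u\in\mathbb R^n$, the space $\{H'u:H\in\mathscr L\}$ equals $B_1+\cdots+B_j$ for some $j\ge0$. These spaces are therefore totally ordered. For $0\ne u\in U_i$, the space in question is $V_i$. Conversely, if $V_1\subseteq\cdots\subseteq V_k$, then $\mathscr L=\sum_i(U_i+\cdots+U_k)\otimes V_i$. ∎

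Thus the orthogonal class strictly contains the nested class, although the polynomial examples in [10] are nested.

For $Y\in\mathscr Y$, put
$$F_Y(\mu)=\log\det\{(Y-\mu)'(Y-\mu)\}.$$
A pair $(\mu,\Sigma)$ solves the likelihood equations exactly when $\mu$ is a stationary point of $F_Y$ on $\mathscr L$ and $n\Sigma=(Y-\mu)'(Y-\mu)$. We then call $\mu$ a *solution*. The MLEs of $\mu$ are the minimizers of $F_Y$. With $E=P_UY-\mu$,
$$e^{F_Y(\mu)}=\det(S+E'E)\ge\det(S)\{1+\operatorname{tr}(ES^{-1}E')\}.\tag{4}$$
Hence $F_Y(\mu)\to\infty$ as $\|\mu\|\to\infty$, locally uniformly in $Y$, and an MLE exists.

For $R$ of rank $p$, let $R^\dagger=R(R'R)^{-1}$. This map is an involution and preserves $\mathscr Y$. Define
$$\mathscr N=\mathscr L\times(\mathscr L^\perp\cap\mathscr Y),\qquad \Phi(\mu,W)=\mu+W^\dagger.$$
Since $\mathscr L^\perp\supseteq U^\perp\otimes\mathbb R^p$, the set $\mathscr N$ is open and dense in the $np$-dimensional space $\mathscr L\times\mathscr L^\perp$. It parametrizes what is called the likelihood correspondence in algebraic statistics.

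**Lemma 2.2.** *The following statements hold.*

1. *The solutions for $Y\in\mathscr Y$ correspond bijectively to the points $(\mu,W)$ of $\Phi^{-1}(Y)$. In particular, $\Phi$ maps $\mathscr N$ onto $\mathscr Y$.*
2. *If $Y=\Phi(\mu,W)$ and $H\in\mathscr L$, then $F_Y(\mu+tH)=F_Y(\mu)+t^2Q_W(H)+O(t^3)$, where*
$$Q_W(H)=\|(I-P_W)HW'\|^2-\operatorname{tr}\{(HW')^2\}.\tag{5}$$
3. *If the derivative of $\Phi$ at $(\mu,W)$ is nonsingular, then $Q_W$ is nondegenerate on $\mathscr L$.*

**Proof.** Put $R=Y-\mu$ and $W=R^\dagger$. The derivative of $F_Y$ in direction $H$ is $-2\langle W,H\rangle$, which proves the first statement.

Since $(R'R)^{-1}=W'W$, the coefficient of $t^2$ is
$$\operatorname{tr}(W'WH'H)-\tfrac12\operatorname{tr}\big[\{W'W(R'H+H'R)\}^2\big].$$
Using $RW'W=W$ and $RW'=P_W$, this becomes $\|HW'\|^2-\|P_WHW'\|^2-\operatorname{tr}\{(HW')^2\}$, which is (5).

If $H\ne0$ lies in the kernel of the Hessian, then $\dot W=\frac{d}{dt}(R-tH)^\dagger|_{t=0}$ lies in $\mathscr L^\perp$. Because $\dagger$ is an involution, the derivative of $\Phi$ sends $(H,\dot W)$ to $H-H=0$. This proves the third statement. ∎

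## 3. A criterion for orthogonality and nestedness

For a symmetric $p\times p$ matrix $B$, define a self-adjoint operator on $\mathscr L$ by
$$T(B)H=P(HB).$$
The operator $T(\Sigma^{-1})$ is the Fisher information for $\mu$. The structure of $\mathscr L$ will be read from the matrices $K$, usually indefinite, at which $T(K)$ is singular. Note that $T(B)H=\lambda H$ means $H(B-\lambda I)\in\mathscr L^\perp$.

**Theorem 3.1.** *The following statements hold.*

1. *Suppose that, for every $a\in\mathbb R^p$, the operator $T(aa')$ has an orthonormal eigenbasis $H_1,\dots,H_d$, with eigenvalues $\lambda_1,\dots,\lambda_d$, such that $H_j(aa'-\lambda_jI)H_j'=0$ for all $j$. Then $\mathscr L$ is orthogonal.*
2. *Suppose that*
$$HKH'=0\quad\text{whenever } H\in\mathscr L,\ K=K'\text{ and } HK\in\mathscr L^\perp.\tag{6}$$
*Then $\mathscr L$ is nested.*

**Proof.** For the first statement, define $n\times n$ matrices $C(a,b)$, bilinear in $a,b\in\mathbb R^p$, by $C(a,b)u=P(ua')b$. For any orthonormal basis of $\mathscr L$,
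$$C(a,b)=\sum_j(H_jb)(H_ja)',\qquad\text{so}\qquad C(a,b)'=C(b,a).$$

Fix $a$ and use the basis in the hypothesis. Then
$$(H_ia)'(H_ja)=\langle T(aa')H_i,H_j\rangle=\lambda_j\delta_{ij}.$$
If $\lambda_j=0$, then $H_ja=0$. If $\lambda_j>0$, the hypothesis reads $\lambda_jH_jH_j'=(H_ja)(H_ja)'$, so $H_j=u_jv_j'$ has rank one. These $u_j$ are mutually orthogonal, being multiples of the $H_ja$. Consequently,
$$C(a,b)=\sum_{\lambda_j>0}(v_j'a)(v_j'b)\,u_ju_j'.$$
It follows that $C(a,b)$ is symmetric, that $C(a,b)=C(b,a)$, and that $C(a,b)$ commutes with $C(a,e)$ for all $a,b,e$.

Fix $e$ and put
$$\Lambda(a,b,c)=C(a,b)C(c,e)-C(c,e)C(a,b).$$
This trilinear map is symmetric in $a,b$. It vanishes when $a=c$, so it is antisymmetric in $a,c$. Hence $\Lambda(a,b,c)=-\Lambda(c,a,b)$. Three applications of this identity give $\Lambda=-\Lambda$. Thus all the symmetric matrices $C(a,b)$ commute.

Let $e_1,\dots,e_n$ be a common orthonormal eigenbasis. Then $C(a,b)e_l=(b'\Pi_la)e_l$ for symmetric matrices $\Pi_l$, that is,
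$$P(e_la')=e_l(\Pi_la)'.\tag{7}$$
Since $P$ is idempotent, $\Pi_l$ is the orthogonal projection onto a subspace $V_l$. Therefore $\mathscr L=\sum_l\mathbb Re_l\otimes V_l$ is orthogonal.

For the second statement, note that (6) implies the hypothesis of the first, so (7) holds. Suppose that neither of $V_1,V_2$ contains the other. Then $\Pi_1-\Pi_2$ has eigenvalues of both signs. Hence there is a vector $a$ with
$$a'\Pi_1a=a'\Pi_2a=:\lambda,\qquad \Pi_1a\ne\Pi_2a.$$
Necessarily $\lambda>0$. Put $H=e_1(\Pi_1a)'+e_2(\Pi_2a)'$. By (7), $T(aa')H=\lambda H$. However,
$$e_1'H(aa'-\lambda I)H'e_2=\lambda^2-\lambda a'\Pi_1\Pi_2a=\tfrac\lambda2\|\Pi_1a-\Pi_2a\|^2>0,$$
contrary to (6). So the $V_l$ are totally ordered, and Lemma 2.1 completes the proof. ∎

## 4. Explicit maximum likelihood estimators

Let $\Bbbk\subset\mathbb R$ be a countable field of constants, and let $\Bbbk(Y)$ be the field generated over it by the entries of $Y$. A matrix is *expressible by radicals* if its entries lie in a field obtained from $\Bbbk(Y)$ by successively adjoining finitely many complex numbers, each having a positive integer power in the preceding field. We speak of *real radicals* if the adjoined numbers are real, and of *square roots* if the powers are squares.

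The construction may depend on $Y$, so formulas with case distinctions are allowed. Enlarging $\Bbbk$ preserves these properties, so we always assume that $\mathscr L$ has a basis with entries in $\Bbbk$. Probability statements in this section depend only on the Lebesgue null sets, and hence not on the parameters.

We need two lemmas, whose proofs are deferred to the Appendix. Let $\xi$ denote the $np$ coordinates on $\mathscr L\times\mathscr L^\perp$ with respect to bases over $\Bbbk$, regarded as indeterminates.

**Lemma 4.1.** *The degree $D=[\Bbbk(\xi):\Bbbk(\Phi(\xi))]$ is finite and odd. For almost every $Y$ and every solution $\mu$, the extension $\Bbbk(Y,\mu)/\Bbbk(Y)$ is isomorphic to $\Bbbk(\xi)/\Bbbk(\Phi(\xi))$. Moreover, the number of solutions equals the number of embeddings of $\Bbbk(Y,\mu)$ into $\mathbb R$ that fix $\Bbbk(Y)$.*

The integer $D$ is the maximum likelihood degree. The next lemma is an analogue of the Bunt–Motzkin theorem on sets with unique nearest points.

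**Lemma 4.2.** *Let $\mathscr G$ be a nonempty closed subset of $U\otimes\mathbb R^p$ that is a $C^1$ submanifold without boundary. Suppose that $F_Y$ has a unique minimizer on $\mathscr G$ for every $Y\in\mathscr Y$. Then $F_Y$ has no other stationary point on $\mathscr G$, and $\mathscr G$ is an affine subspace.*

We also use a theorem going back to Loewy; see [11, Theorem C]. *If an irreducible polynomial of odd degree over a subfield of $\mathbb R$ has a root expressible by real radicals over that field, then this is its only real root.*

**Theorem 4.3.** *For the model (2) subject to (3), the following statements are equivalent.*

- (a) *$\mathscr L$ is nested.*
- (b) *For every $Y\in\mathscr Y$ there is exactly one solution, and it is a rational function of $Y$.*
- (c) *For some $\Bbbk$, with positive probability some solution is expressible by square roots.*
- (d) *For some $\Bbbk$, with probability one some solution is expressible by real radicals.*
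- (e) *With probability one there is exactly one solution.*
- (f) *For every $Y\in\mathscr Y$ the MLE is unique.*

**Proof.** (a)⇒(b). This implication is known [2, 17], and we recall the argument. By Lemma 2.1, $\mathscr L=\sum_iU_i\otimes V_i$ with increasing $V_i$. After a nonsingular transformation $Y\mapsto Yg$, each $V_i$ is spanned by the last $\dim V_i$ coordinate vectors. Then, in terms of columns,
$$\mathscr L=\{(\mu_1,\dots,\mu_p):\mu_j\in A_j\},\qquad A_1\subseteq\cdots\subseteq A_p\subseteq U.\tag{8}$$
Given the preceding columns, the $j$th column $y_j$ of $Y$ has distribution
$$\mathcal N\Big(\nu_j+\sum_{l<j}\beta_{jl}y_l,\ \sigma_j^2I\Big),\qquad \nu_j=\mu_j-\sum_{l<j}\beta_{jl}\mu_l\in A_j.$$
The new parameters vary independently, and the change of parameters is a diffeomorphism that is rational in both directions. For $Y\in\mathscr Y$, the columns of $Y$ are linearly independent modulo $U$. So each of the $p$ regressions has exactly one stationary point, given by least squares.

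Clearly (b) implies (c), (d) and (f).

(c)⇒(e). By Lemma 4.1, $D$ is both odd and a power of two. Hence $D=1$, and almost surely there is one solution.

(d)⇒(e). Take $Y$ as in Lemma 4.1 and a solution $\mu$ expressible by real radicals. The minimal polynomial of a primitive element of $\Bbbk(Y,\mu)/\Bbbk(Y)$ has odd degree $D$. By Loewy's theorem it has one real root. So there is one real embedding, and hence one solution.

(f)⇒(e). Apply Lemma 4.2 with $\mathscr G=\mathscr L$.

(e)⇒(a). We first show that
$$Q_W(H)\ge0\qquad\text{for all } H\in\mathscr L,\ W\in\mathscr L^\perp\cap\mathscr Y.\tag{9}$$
Otherwise, for some $H$, we have $Q_W(H)<0$ on a nonempty open subset of $\mathscr N$. The Jacobian determinant of $\Phi$ is a rational function. It is not identically zero, by Sard's theorem and the surjectivity of $\Phi$. So the image of this subset contains a nonempty open set. Every $Y$ in that set has a solution that is not a minimizer, in addition to an MLE. This contradicts (e).

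Now let $H\in\mathscr L$, $K=K'$ and $HK\in\mathscr L^\perp$. Choose $W_j\in\mathscr L^\perp\cap\mathscr Y$ with $W_j\to HK$. Both $HW_j'$ and $W_jH'$ tend to $HKH'$. Therefore
$$(I-P_{W_j})HW_j'=(I-P_{W_j})(HW_j'-W_jH')\to0.$$
By (5), $Q_{W_j}(H)\to-\|HKH'\|^2$. So (9) implies (6), and $\mathscr L$ is nested by Theorem 3.1. ∎

Thus every non-nested model has, with positive probability, at least three solutions, none of them expressible by real radicals. Lemma 4.2 and Theorem 4.3 also settle the uniqueness question for smooth nonlinear mean structures.

**Corollary 4.4.** *Let the mean range over a nonempty closed $C^1$ submanifold $\mathscr G$ of $U\otimes\mathbb R^p$ without boundary. The MLE is unique for every $Y\in\mathscr Y$ if and only if $\mathscr G$ is a translate of a nested space.*

For the model of [10], the alternative to nestedness is stronger.

**Theorem 4.5.** *In the model (1), suppose that $X_i'X_j=0$ for $i\ne j$ and that the spaces $\mathscr C(Z_i)$ are not totally ordered. Then the following statements hold.*

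1. *With positive probability, the likelihood has at least two strict local maxima.*
2. *For every $\Bbbk$, with probability one no solution is expressible by radicals, real or complex.*

The proof of Theorem 4.5 is deferred to the Appendix.

## 5. Exact tests and constant risk

For $K>0$, choose a basis $H_1,\dots,H_d$ of $\mathscr L$ with $\operatorname{tr}(H_\alpha KH_\beta')=\delta_{\alpha\beta}$. Put $A_{\alpha\beta}=H_\alpha KH_\beta'$ and
$$\Xi(K)=\sum_{\alpha,\beta}\{\operatorname{tr}(A_{\alpha\alpha}A_{\beta\beta})+\operatorname{tr}(A_{\alpha\beta}^2)\},\qquad \Psi(K)=\Xi(K)+\sum_{\alpha,\beta}\|A_{\alpha\beta}\|^2.$$
These functions do not depend on the basis, and they are bounded and continuous.

**Lemma 5.1.** *If $\Psi$ is constant, then $\mathscr L$ is nested. If $\Xi$ is constant, then $\mathscr L$ is orthogonal.*

**Proof.** Let $B$ be symmetric, and let $H_1,\dots,H_d$ now be an orthonormal eigenbasis of $T(B)$, with eigenvalues $\lambda_\alpha$. For large $s$, the matrices $H_\alpha/\sqrt{s-\lambda_\alpha}$ form a basis of the required kind for $sI-B$. Writing $A_{\alpha\beta}(s)=H_\alpha(sI-B)H_\beta'$, we get
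$$\Psi(sI-B)=\sum_{\alpha,\beta}\frac{\langle A_{\alpha\alpha}(s),A_{\beta\beta}(s)\rangle+\frac12\|A_{\alpha\beta}(s)+A_{\beta\alpha}(s)\|^2}{(s-\lambda_\alpha)(s-\lambda_\beta)}.$$
If $\Psi$ is constant, this rational function of $s$ has no poles. Fix an eigenvalue $\lambda$ and let $J=\{\alpha:\lambda_\alpha=\lambda\}$. The coefficient of $(s-\lambda)^{-2}$ is
$$\Big\|\sum_{\alpha\in J}A_{\alpha\alpha}(\lambda)\Big\|^2+\frac12\sum_{\alpha,\beta\in J}\|A_{\alpha\beta}(\lambda)+A_{\beta\alpha}(\lambda)\|^2.$$
It vanishes, so $H_\alpha(\lambda I-B)H_\alpha'=0$ for $\alpha\in J$. Since $B$ and the eigenbasis are arbitrary, (6) holds and $\mathscr L$ is nested.

Now suppose that $\Xi$ is constant. Put $K=\lambda I-B$ and $N_{\alpha\beta}=H_\alpha'H_\beta$. The same calculation gives
$$\sum_{\alpha,\beta\in J}\operatorname{tr}\{K(N_{\alpha\beta}+N_{\beta\alpha})KN_{\beta\alpha}\}=0.\tag{10}$$
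The number of distinct eigenvalues of $T(B)$ is bounded and lower semicontinuous in $B$. It is therefore locally constant on an open dense set. On this set the eigenvalues do not split, and each eigenvalue $\lambda$ and its spectral projection $\Pi$ are smooth.

Differentiate $T(B)\Pi=\lambda\Pi$ in a symmetric direction $\dot B$ and multiply on the left by $\Pi$. This gives $\Pi T(\dot B)\Pi=\dot\lambda\Pi$. Hence $\operatorname{tr}(\dot BN_{\alpha\beta})=0$ for distinct $\alpha,\beta\in J$ and all symmetric $\dot B$, that is, $N_{\alpha\beta}+N_{\beta\alpha}=0$. Equation (10) reduces to
$$2\sum_{\alpha\in J}\|H_\alpha KH_\alpha'\|^2=0.$$
Let $B\to aa'$ within the dense set, and take a convergent subsequence of the eigenbases. The limit satisfies the first hypothesis of Theorem 3.1, so $\mathscr L$ is orthogonal. ∎

Consider the hypothesis $\mu=\mu_0$, with $\Sigma$ unknown. Put $E=Y-\mu_0$ and $G=E'E$. The restricted MLE of $\Sigma$ is $G/n$, so Rao's score statistic is
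$$\mathrm{RS}=n\max_{0\ne H\in\mathscr L}\frac{\{\operatorname{tr}(HG^{-1}E')\}^2}{\operatorname{tr}(HG^{-1}H')}.$$

**Theorem 5.2.** *Under the hypothesis, $\mathrm E(\mathrm{RS})=d$ and*
$$\mathrm E(\mathrm{RS}^2)=\frac{n}{(n-1)(n+2)}\Big[(n+1)d(d+2)-2\,\mathrm E\,\Psi(G^{-1})\Big].\tag{11}$$
*For each fixed sample size, the following statements are equivalent.*

- (a) *$\mathscr L$ is nested.*
- (b) *The null distribution of $\mathrm{RS}$ does not depend on $\Sigma$.*
- (c) *The null variance of $\mathrm{RS}$ does not depend on $\Sigma$.*

**Proof.** The matrix $O=EG^{-1/2}$ is independent of $G$ and is distributed as $p$ columns of a Haar orthogonal matrix. Take the basis defining $\Psi(G^{-1})$ and put $B_\alpha=H_\alpha G^{-1/2}$. The $B_\alpha$ are orthonormal, $B_\alpha B_\beta'=A_{\alpha\beta}$, and
$$\mathrm{RS}=n\sum_\alpha\langle B_\alpha,O\rangle^2.$$
Hence $\mathrm E(\mathrm{RS}\mid G)=d$.

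The fourth moments of $O$ are (see [3])
$$\mathrm E\prod_{s=1}^4O_{i_sj_s}=\frac1{n(n-1)(n+2)}\Big\{(n+1)\sum_\pi\delta_\pi(i)\delta_\pi(j)-\sum_{\pi\ne\sigma}\delta_\pi(i)\delta_\sigma(j)\Big\}.$$
Here $\pi,\sigma$ run over the three pairings of $\{1,2,3,4\}$, and $\delta_\pi(i)$ indicates that paired indices are equal. Apply this to $\langle B_\alpha,O\rangle^2\langle B_\beta,O\rangle^2$, conditionally on $G$. The first sum contributes $1+2\delta_{\alpha\beta}$. The second contributes
$$2\|A_{\alpha\beta}\|^2+2\operatorname{tr}(A_{\alpha\alpha}A_{\beta\beta})+2\operatorname{tr}(A_{\alpha\beta}^2).$$
Summation over $\alpha,\beta$ gives (11).

Suppose that (a) holds. In the coordinates (8), $\mathscr Lg=\mathscr L$ for every nonsingular upper triangular $g$. So $\mathrm{RS}$ is invariant under $E\mapsto Eg$. These transformations act transitively on the covariance matrices, which gives (b), and hence (c).

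Suppose that (c) holds. By (11), $\mathrm E\,\Psi(G^{-1})$ is free of $\Sigma$. The family $G\sim\mathcal W_p(n,\Sigma)$, $\Sigma>0$, is complete. So $\Psi$ is constant almost everywhere, and everywhere by continuity. Lemma 5.1 gives (a). ∎

The two-stage GLS estimator $\tilde\mu$ minimizes $\operatorname{tr}\{(Y-\mu)S^{-1}(Y-\mu)'\}$ over $\mathscr L$. For orthogonal designs with $U=\sum_i\mathscr C(X_i)$, it is the estimator of [10]. It is a function of the independent statistics $P_UY$ and $S\sim\mathcal W_p(r,\Sigma)$. We may therefore vary $r$ while keeping $\mathscr L$ fixed. Up to an isometry, this is what happens when the design is replicated. Define the risk
$$\rho_r(\Sigma)=\mathrm E\operatorname{tr}\{(\tilde\mu-\mu)\Sigma^{-1}(\tilde\mu-\mu)'\}.$$

**Theorem 5.3.** *For every $\mathscr L$,*
$$\lim_{r\to\infty}r\{\rho_r(\Sigma)-d\}=(p+1)d-\Xi(\Sigma^{-1}).\tag{12}$$
*The risk is free of $\Sigma$ for infinitely many $r>p$ if and only if $\mathscr L$ is orthogonal. In that case, for any representation (1) with orthogonal design matrices and every $r>p$,*
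$$\rho_r(\Sigma)=\sum_{i=1}^km_iq_i\,\frac{r-1}{r-1-p+q_i}.\tag{13}$$

The factor in (13) is classical for a single profile [8], and expansions such as (12) are familiar in the theory of feasible GLS [15]. The new assertion is the necessity of orthogonality.

**Proof.** Replacing $\mathscr L$ by $\mathscr L\Sigma^{-1/2}$, we may take $\Sigma=I$ in proving (12) and (13). Put $\mathcal E_0=P_U\mathcal E$ and $K=rS^{-1}=I+\Delta$. The normal equations give
$$\tilde\mu-\mu=P\mathcal E_0+T(K)^{-1}P\{(P^\perp\mathcal E_0)\Delta\}.$$
Since $P\mathcal E_0$, $P^\perp\mathcal E_0$ and $S$ are independent,
$$r(\rho_r-d)=\mathrm E\big\|T(K)^{-1}P\{(P^\perp\mathcal E_0)\sqrt r\Delta\}\big\|^2.$$

As $r\to\infty$, $T(K)$ tends in probability to the identity. Also, $\sqrt r\Delta$ tends in distribution to a centered symmetric Gaussian matrix $\Gamma$ with $\mathrm E\Gamma_{ij}\Gamma_{kl}=\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk}$. The operator norm of $T(K)^{-1}$ is at most $\lambda_{\max}(S/r)$. Every fixed moment of $S/r$, $(S/r)^{-1}$ and $\sqrt r(S/r-I)$ is bounded for large $r$. Hence the integrands are uniformly integrable, and the limit is
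$$\sum_\alpha\mathrm E\|P^\perp(H_\alpha\Gamma)\|^2=(p+1)d-\sum_{\alpha,\beta}\mathrm E\langle H_\alpha\Gamma,H_\beta\rangle^2=(p+1)d-\Xi(I),$$
where $H_1,\dots,H_d$ is an orthonormal basis of $\mathscr L$. This proves (12). Constant risk for infinitely many $r$ therefore makes $\Xi$ constant, and $\mathscr L$ is orthogonal by Lemma 5.1.

Conversely, let $\mathscr L$ be orthogonal. In orthonormal bases of the $\mathscr C(X_i)$, the estimator acts row by row. For a row with a profile space of dimension $q$, rotate that space onto the first $q$ coordinates. The error is then $\varepsilon_1-S_{12}S_{22}^{-1}\varepsilon_2$, where $(\varepsilon_1,\varepsilon_2)$ is standard normal and independent of $S$. Its expected squared norm is
$$q(1+\mathrm E\operatorname{tr}S_{22}^{-1})=q\,\frac{r-1}{r-1-p+q}.$$
Summing over the rows gives (13). ∎

## 6. Two examples

**A numerical example.** Two groups of two animals are measured at times $0$ and $1$. The first group has the constant profile $\theta_1$, and the second has the profile $\theta_2t$. The design is orthogonal but not nested.

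| Group | First animal | Second animal |
|---|---|---|
| 1 | (4, 5) | (6, 7) |
| 2 | (2, 6) | (2, 8) |

Replace the second measurement by the increment. The means become $(\theta_1,0)$ and $(0,\theta_2)$, and $S=2I$. With $x=5-\theta_1$ and $y=5-\theta_2$,
$$e^{F_Y}=4\{(x-y)^2+(xy-1)^2+9\}.$$
There are two MLEs of $(\theta_1,\theta_2)$, namely $(4,4)$ and $(6,6)$. The two-stage GLS estimate is $(5,5)$. It is a saddle point of the likelihood, so iterated GLS never leaves it.

For this design, $\Psi(G^{-1})=6+2G_{12}^2/(G_{11}G_{22})$. By (11), the null variance of $\mathrm{RS}$ is $2$ when the first measurement and the increment are uncorrelated. It tends to $4/3$ as their correlation tends to $\pm1$.

**An example on the limits of the results.** Neither conclusion of Theorem 4.5 extends to all non-nested spaces. Let $m=p=2$, and let the two nonzero rows of $\mu$ form the matrix $\theta_1I+\theta_2J$, where $J$ is rotation by a right angle. This space contains no matrix of rank one, so it is not orthogonal.

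The corresponding rows of $Y-\mu$ form $X=z_1I+z_2J+B$. Here $z\in\mathbb R^2$ is free, and $B$ is a symmetric traceless matrix determined by $Y$. Write $B^2=\beta^2I$. Then $\det X=\|z\|^2-\beta^2$, and
$$\det(S+X'X)=\|z\|^4+c\|z\|^2+\ell'z+\text{const},\qquad c=\operatorname{tr}S-2\beta^2,$$
where $\ell\ne0$ almost surely. The solutions are $z=-s\ell/\|\ell\|$ with $4s^3+2cs=\|\ell\|$. This cubic has exactly one positive root. A negative root does not give a local minimum, since rotating $z$ lowers the determinant.

So the likelihood almost surely has one local maximum, and Cardano's formula applies. In Theorem 4.3, therefore, "real" cannot be omitted from (d), and "solution" cannot be replaced by "local maximum" in (e).

## 7. Concluding remarks

The extended growth curve model cannot be enlarged within the linear models (2) without losing the explicit MLE, its uniqueness and the exactness of the score test. The additive model with orthogonal design matrices is the corresponding boundary for least squares: it is the largest class in which the cost of estimating the covariance does not depend on the covariance. When its profiles are not ordered, no formula in radicals gives the MLE, which explains the need for an alternative such as the two-stage estimator.

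Three questions are not settled here. We have not determined when the likelihood ratio statistic is pivotal. We do not know whether constant risk for a single value of $r$ forces orthogonality. We have not classified the non-orthogonal spaces that behave like the second example in Section 6.

## Appendix

**Proof of Lemma 4.1.** Since $\Phi$ maps onto an open set, the $np$ entries of $\Phi(\xi)$ are algebraically independent over $\Bbbk$. Hence $D$ is finite.

Almost every $Y\in\mathscr Y$ has entries that are algebraically independent over $\Bbbk$ and, by Sard's theorem, is a regular value of $\Phi$. Fix such a $Y$.

If $x=(\mu,W)\in\Phi^{-1}(Y)$, then $\Bbbk(x)=\Bbbk(Y,\mu)$ has transcendence degree $np$. So the coordinates of $x$ are algebraically independent, and $\xi\mapsto x$ is an isomorphism of $\Bbbk(\xi)$ onto $\Bbbk(Y,\mu)$ that sends $\Phi(\xi)$ to $Y$.

Conversely, an embedding of $\Bbbk(\xi)$ into $\mathbb R$ that sends $\Phi(\xi)$ to $Y$ sends $\xi$ to a point $(\mu,W)$ with $\det W'W\ne0$ and $\mu+W^\dagger=Y$. This point lies in $\mathscr N$, because $W=(Y-\mu)^\dagger\in\mathscr Y$. Thus solutions correspond to real embeddings. Their number is finite and has the same parity as $D$.

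By Lemma 2.2, all stationary points of $F_Y$ are nondegenerate. By (4), $F_Y$ is proper and bounded below on $\mathscr L\cong\mathbb R^d$. Morse theory gives $\sum(-1)^{\text{index}}=\chi(\mathbb R^d)=1$. So the number of solutions is odd, and so is $D$. ∎

**Proof of Lemma 4.2.** Let $\mathscr N_{\mathscr G}$ consist of the pairs $(\mu,W)$ such that $\mu\in\mathscr G$, $W\in\mathscr Y$ and $W$ is normal to $\mathscr G$ at $\mu$. This is a topological manifold of dimension $np$. Define $\Phi$ on it as before. The stationary points for $Y$ again correspond to $\Phi^{-1}(Y)$.

By uniqueness and (4), the minimizer $\hat\mu(Y)$ is continuous in $Y$. Hence
$$\sigma(Y)=\big(\hat\mu(Y),(Y-\hat\mu(Y))^\dagger\big)$$
is a continuous injection of $\mathscr Y$ into $\mathscr N_{\mathscr G}$. Its image is open, by invariance of domain. The image is also closed, since it equals $\{x:\sigma(\Phi(x))=x\}$.

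Any $(\mu,W)$ is joined within $\mathscr N_{\mathscr G}$ to $(\mu,(I-P_U)W)$ by the path $(\mu,W-tP_UW)$, $0\le t\le1$. At the endpoint, the data $Y$ satisfy $P_UY=\mu$, so $\mu$ is the minimizer by (4). Thus the image of $\sigma$ meets every component and equals $\mathscr N_{\mathscr G}$. This proves the first assertion.

Now fix $(\mu,W)\in\mathscr N_{\mathscr G}$ and $\nu\in\mathscr G$. For every $t\ne0$, the point $\mu$ is the minimizer for $Y=\Phi(\mu,tW)=\mu+W^\dagger/t$. As $t\to0$,
$$0\le F_Y(\nu)-F_Y(\mu)=-2t\langle W,\nu-\mu\rangle+O(t^2).$$
So $\langle W,\nu-\mu\rangle=0$. Such $W$ are dense in the normal space at $\mu$, so $\mathscr G$ lies in its affine tangent space at $\mu$. Being open and closed in that space, it equals it. ∎

**Proof of Theorem 4.5.** We embed a bivariate problem of the type studied in [5] and show that its behavior persists in the full model.

*Step 1: Reduction.* Any two subspaces are spanned by subsets of a common basis. After an orthogonal transformation on the left and a nonsingular transformation on the right, we may therefore assume the following. The space $U$ is spanned by the first $m$ coordinate vectors, and $\mathscr L=\sum_{l\le m}\mathbb Re_l\otimes V_l$. The spaces $V_1,V_2$ are coordinate subspaces. The first coordinate vector of $\mathbb R^p$ lies in $V_1$ but not in $V_2$, and the second lies in $V_2$ but not in $V_1$. The leading $2\times2$ block of a member of $\mathscr L$ is then an arbitrary diagonal matrix, and it varies independently of the other entries.

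Let $\kappa=2t/(1+t^2)$ and $\tau=(1-t^2)/(1+t^2)$. Define $Y(t)$ as follows. Its first $m$ rows vanish, except that $Y_{12}=1$ and $Y_{21}=2$. Its next $p$ rows form the block-diagonal matrix with blocks $\left(\begin{smallmatrix}1&\kappa\\0&\tau\end{smallmatrix}\right)$ and $I_{p-2}$. Any remaining rows vanish.

Take $\mu_{11}=-x$, $\mu_{22}=-y$, and all other entries of $\mu$ zero. Then
$$\det\{(Y-\mu)'(Y-\mu)\}=f(x,y):=(x-\kappa)^2+(y-2\kappa)^2+(xy-2)^2+6(1-\kappa^2).$$
The first $m$ rows of $W=(Y-\mu)^\dagger$ vanish outside the leading $2\times2$ block. Hence a stationary point of $f$ with $f\ne0$ is stationary on all of $\mathscr L$. This also holds over $\mathbb C$, with transposes taken without conjugation.

*Step 2: Two local maxima.* At $t=0$, the points $(1,1)$, $(-1,-1)$ and $(0,0)$ are stationary. The Hessian of $f$ is $4I$ at the first two, and $\left(\begin{smallmatrix}2&-4\\-4&2\end{smallmatrix}\right)$ at the third. Write (5) as
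$$Q_W(H)=\operatorname{tr}\{H'(I-P_W)HW'W\}-\operatorname{tr}\{(W'H)^2\}.$$
The leading $m\times m$ block of $I-P_W$ is $(I+XS^{-1}X')^{-1}$, where $X$ consists of the first $m$ rows of $Y-\mu$. This matrix and $W'W$ are positive definite and block diagonal, with leading blocks of order two. The second trace involves only the leading $2\times2$ block of $H$.

Hence $Q_W$ is the direct sum of a positive multiple of the Hessian of $f$ and a positive definite form. All three solutions are nondegenerate on $\mathscr L$, and two are strict local minima of $F_Y$. By the implicit function theorem, these persist for all data near $Y(0)$. This proves the first statement.

*Step 3: A quintic.* With $z=xy-2$, the stationary equations for $f$ are $x+zy=\kappa$ and $y+zx=2\kappa$. For $\kappa\ne0$, they are solved by
$$x=\frac{\kappa(1-2z)}{1-z^2},\qquad y=\frac{\kappa(2-z)}{1-z^2},\qquad\text{where}\quad \frac{(z+2)(1-z^2)^2}{(1-2z)(2-z)}=\kappa^2.\tag{14}$$
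The last rational function of $z$ has degree five, with one triple pole and two simple poles. So the Galois group of this quintic over $\mathbb C(\kappa^2)$ is transitive and contains a 3-cycle. It therefore contains the alternating group $A_5$.

The field $\mathbb C(t)$ is reached from $\mathbb C(\kappa^2)$ by two quadratic extensions, and $A_5$ has no subgroup of index two. So the Galois group over $\mathbb C(t)$ still contains $A_5$.

In particular, the five branches in (14) are conjugate over $\mathbb C(t)$. The branch through $(t,z)=(0,-2)$ passes through $(x,y)=(0,0)$. There $f\ne0$ and, by Step 2, the full Hessian is nonsingular. Consequently, for all but finitely many complex $t$, (14) gives five distinct nondegenerate complex solutions for $Y(t)$.

*Step 4: The full model.* Over a nonempty Zariski open set $\Omega$ of complex data, the complexification of $\Phi$ is a finite covering. Its monodromy group $\mathfrak G$ is the Galois group of the normal closure of $\mathbb C(\xi)/\mathbb C(\Phi(\xi))$; see [9].

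Choose finitely many loops in the $t$-plane, with a common base point and avoiding the exceptional values, that generate the monodromy of (14). The complement of $\Omega$ has real codimension at least two. So the corresponding loops $Y(t)$ can be moved into $\Omega$ by arbitrarily small perturbations, still with a common base point.

By nondegeneracy and compactness, the five solutions continue along the perturbed loops and undergo the same permutations. Thus a subgroup of $\mathfrak G$ maps onto a group containing $A_5$, and $\mathfrak G$ is not solvable.

Extending the constants preserves solvability by radicals. So $\Bbbk(\xi)$ lies in no radical extension of $\Bbbk(\Phi(\xi))$, and Lemma 4.1 gives the second statement. ∎
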